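# The Topological Complexity of Finding Stationary Points: Exact Minimax Bounds for Continuous Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees in smooth nonconvex optimization are stated for the best of many iterates. We determine how many such candidates are needed. Consider any rule that continuously maps an $L$-smooth function with initial gap at most $\Delta$ to $k$ candidate points, using complete knowledge of the function and unlimited computation. We prove that, in every dimension, the minimax value of the smallest squared gradient norm among the candidates is exactly $L\Delta/k$. Fixed-step first-order methods approach this value as their number of steps grows with $k$ fixed. In dimension at least $k(k2^{k-1}+1)$, the value is unchanged if the gradient must stay within $2\sqrt{L\Delta}$ of the gradient of the quadratic $\frac L2\|x\|^2$.

The lower bound is topological, and it also constrains discontinuous algorithms. Let $K=\lceil L\Delta/\epsilon^2\rceil\ge2$. A computation tree with continuous operations needs $K$ leaves to find $\epsilon$-stationary points. For every deterministic algorithm that finds them, arbitrarily small perturbations of some function produce $K$ separated outputs. With Gaussian oracle noise and any number of samples, two independent runs return the same $\epsilon$-stationary point, up to a sufficiently small tolerance, with worst-case probability at most $1/K$. All three bounds are sharp when $L\Delta/\epsilon^2$ is not an integer.

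## 1 Introduction

The performance estimation problem of Drori and Teboulle [13, 22] made it possible to compute worst-case guarantees of first-order methods exactly. Das Gupta, Van Parys, and Ryu [9] extended this program to the design of optimal fixed-step methods for nonconvex functions. In doing so, they had to change the performance measure. Their convex setups evaluate the final iterate, whereas their nonconvex setups evaluate a minimum or an average over all iterates, since the final gradient need not be small. Even with this measure, their optimal methods barely improve on gradient descent with a tuned stepsize.

However, a search over fixed-step methods cannot tell us where these limitations come from. Could a method with adaptive stepsizes, function values, or proximal steps guarantee a small gradient at its last iterate, or at one of ten chosen iterates? How much better could its best iterate be? Oracle lower bounds do not answer the first question, because they say nothing once the method may query as often as it likes.

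**Contribution.** We give the exact answer to the first question, and an answer to the second within an asymptotic factor of $1.3$, for all methods whose candidates depend continuously on the objective. For $L$-smooth functions on $\mathbb R^d$ with $f(x_0)-f_\star\le\Delta$, we prove

$$
\inf_{X_1,\dots,X_k\ \mathrm{continuous}}\ \sup_f\ \min_{i\in[1:k]}\|\nabla f(X_i(f))\|^2=\frac{L\Delta}{k}
\qquad\text{for all }k,d\ge1. \tag{1}
$$

The maps $X_i$ may use all of $f$. The infimum is nevertheless approached by fixed-step first-order methods that take many steps between candidates. So for a given number of candidates, continuous adaptivity and extra information bring no improvement over fixed steps.

The functions that prove (1) are periodic, so one might suspect that the obstruction is caused by stationary points escaping to infinity. We show that it is not. In dimension at least $k(k2^{k-1}+1)$, the same constant is optimal on a class of nearly quadratic functions whose stationary points all lie within $2\sqrt{\Delta/L}$ of $x_0$.

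Both lower bounds follow from one covering property, which also applies to algorithms that branch or randomize. It bounds the number of branches, the instability, and the reproducibility of algorithms that find $\epsilon$-stationary points. These bounds are sharp when $L\Delta/\epsilon^2$ is not an integer. We also obtain the exact analogue of (1) for unequal curvature bounds, and for Lipschitz weakly convex functions with stationarity measured by the Moreau envelope.

We count candidates, not oracle calls. We do not determine the optimal constant when the number of gradient evaluations is also limited, which is the subject of [9, Conjecture 1].

### 1.1 Prior work

Vavasis [24] initiated the study of the oracle complexity of stationary points. Cartis, Gould, and Toint [5] constructed hard instances for specific methods. Carmon, Duchi, Hinder, and Sidford [4] proved that $\Omega(L\Delta/\epsilon^2)$ queries are necessary in high dimension, and recent work treats fixed dimensions [25, 26]. Exact rates for gradient descent appear in [1, 20]. Drori and Shamir [12] studied the failure of guarantees at a prescribed iterate and proved lower bounds for stochastic gradient descent. Each of these lower bounds restricts either the form of the method or the information available to it.

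The closest construction to ours is due to Chewi, Bubeck, and Salim [8]. They showed that deterministic algorithms seeing only derivatives need $\Omega(\epsilon^{-2})$ queries in dimension one, while function values reduce this to $O(\log(1/\epsilon))$. Their resisting oracle reports the same negative slope at every query. Our periodic family in §3.3 is a continuously parametrized version of that idea. The new step is to replace the resisting oracle by a topological argument, so that nothing has to be hidden from the method.

Smale [21] introduced topological lower bounds on the number of branches in an algorithm, in the setting of complex polynomial roots. Vassiliev [23] treated real roots. In learning theory, global stability [3] and list replicability have been bounded using the Poincaré–Miranda theorem, Sperner-type lemmas, and the Borsuk–Ulam theorem [6, 7, 11]. Our passage from a covering statement to a probability bound in §5.3 follows that literature. Ahn et al. [2] studied reproducibility in convex optimization. The cohomology calculation in the appendix is the standard one behind Borsuk–Ulam theorems for products of spheres [14, 19].

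The method in our upper bound is an inexact proximal point scheme, of a kind familiar from weakly convex optimization [10], interleaved with gradient steps. Its role is to match the constant in the lower bound.

### 1.2 Organization

§2 defines continuous rules and their worst-case performance. §3 proves (1), and §4 treats nearly quadratic functions. §5 gives applications to adaptive methods, branching algorithms, reproducibility, and weakly convex functions. The appendix proves the topological lemma used in §4. No proof relies on numerical computation.

## 2 Background and problem setup

We use $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $[a:b]$ for $\{a,\dots,b\}$, and $S^n$ for the unit sphere of $\mathbb R^{n+1}$. For a real function $w$, let $w^+=\max\{w,0\}$ and $w^-=\max\{-w,0\}$. A point $x$ is *$\epsilon$-stationary* for $f$ if $\|\nabla f(x)\|\le\epsilon$.

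### 2.1 Two existence results for zeros

Let $Q=[\underline t,\overline t]^k$ with $\underline t<\overline t$.

**Lemma 1** (Poincaré–Miranda theorem [16]). *Let $\Xi\colon Q\to\mathbb R^k$ be continuous. Suppose that, for every $j$, we have $\Xi_j(t)<0$ when $t_j=\underline t$ and $\Xi_j(t)>0$ when $t_j=\overline t$. Then $\Xi$ has a zero.*

We also need a version in which the boundary conditions hold only on average. For $\sigma\in\{\pm1\}^k$ and $u\in(S^n)^k$, write $\sigma u=(\sigma_1u_1,\dots,\sigma_ku_k)$.

**Lemma 2** (Averaged boundary conditions). *Let $n=k2^{k-1}$, let $\Xi\colon Q\times(S^n)^k\to\mathbb R^k$ be continuous, and set*

$$
\overline\Xi(t,u)=2^{-k}\sum_{\sigma\in\{\pm1\}^k}\Xi(t,\sigma u).
$$

*Suppose that, for every $j$ and $u$, we have $\overline\Xi_j(t,u)<0$ when $t_j=\underline t$ and $\overline\Xi_j(t,u)>0$ when $t_j=\overline t$. Then $\Xi$ itself has a zero.*

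The proof is in the appendix.

### 2.2 Problem setup

**Function class $\mathcal F^d$.** Fix $m,L,\Delta>0$. Let $\mathcal F_{-m,L}$ be the class of differentiable functions $f$ for which $f+\frac m2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. Their gradients are $\max\{m,L\}$-Lipschitz, and $m=L$ gives the $L$-smooth functions. We take $x_0=0$ and define

$$
\mathcal F^d=\{f\colon\mathbb R^d\to\mathbb R \mid f\in\mathcal F_{-m,L},\ f\text{ attains its minimum }f_\star,\ f(0)-f_\star\le\Delta\}.
$$

Throughout,

$$
\beta=\frac1L+\frac1m,\qquad \epsilon_k=\sqrt{\frac{2\Delta}{\beta k}}. \tag{2}
$$

When $m=L$, we have $\epsilon_k^2=L\Delta/k$.

Function classes carry the metrizable topology of uniform convergence on bounded sets. On $\mathcal F^d$ the gradients are uniformly Lipschitz, so they then converge uniformly on bounded sets as well.

**Continuous rules.** A *$k$-candidate rule* on a class $\mathcal F$ is a tuple $X=(X_1,\dots,X_k)$ of continuous maps into $\mathbb R^d$. Each $X_i$ is defined on a relatively open subset of $\mathcal F$, and these subsets cover $\mathcal F$. The main case is that of everywhere defined maps. We allow open domains to accommodate operations such as division. No computability or oracle restriction is imposed.

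**Fixed-step first-order methods.** As in [9], a fixed-step first-order method (FSFOM) with $N$ steps has the form

$$
x_i=x_0-\sum_{j=0}^{i-1}s_{i,j}\nabla f(x_j),\qquad i\in[1:N],
$$

with predetermined coefficients. Any $k$ prescribed iterates of an FSFOM form a $k$-candidate rule. The same holds for any method that chooses each iterate as a continuous function of the earlier iterates, function values, and gradients.

**Performance measure $\mathcal E$ and minimax value $\mathcal R^\star_k$.** Let

$$
\mathcal E(X,f)=\min_i\|\nabla f(X_i(f))\|^2,\qquad
\mathcal R_k^\star(\mathcal F)=\inf_X\sup_{f\in\mathcal F}\mathcal E(X,f).
$$

The minimum is over the indices $i$ for which $X_i(f)$ is defined. The infimum is over all $k$-candidate rules on $\mathcal F$.

## 3 The minimax value for smooth nonconvex minimization

In this section we show that $\mathcal R_k^\star(\mathcal F^d)=\epsilon_k^2$. We construct the method, reduce the lower bound to a covering property, and then exhibit a family with that property.

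### 3.1 A fixed-step method

Fix an integer $r\ge1$ and let $y_1=0$. For $i\in[1:k]$, set

$$
\begin{aligned}
z_{i,0}&=y_i,\\
z_{i,j+1}&=z_{i,j}-\frac{1}{L+m}\bigl(\nabla f(z_{i,j})+m(z_{i,j}-y_i)\bigr),\qquad j\in[0:r-1],\\
X_i&=z_{i,r},\\
y_{i+1}&=X_i-\frac1L\nabla f(X_i).
\end{aligned} \tag{3}
$$

The points $z_{i,j}$ are the iterates of an FSFOM with $k(r+1)-1$ steps.

**Lemma 3.** *For every $f\in\mathcal F^d$, the candidates in (3) satisfy*

$$
\frac1k\sum_{i=1}^k\|\nabla f(X_i)\|^2\le\frac{2\Delta}{\beta_rk},
\qquad\text{where}\quad
\beta_r=\frac1L+\frac1{m+(L+m)/(2r)}.
$$

*For $m=L$, the right-hand side is $\frac{2r+2}{2r+1}\cdot\frac{L\Delta}{k}$.*

*Proof.* Fix $i$ and let $M=L+m$. The function $\varphi=f+\frac m2\|\cdot-y_i\|^2$ is convex and $M$-smooth, and the inner loop is gradient descent on $\varphi$ with stepsize $1/M$. Write $z_j=z_{i,j}$ and $e_j=\nabla\varphi(z_j)$. The smooth convex interpolation inequality [22] gives

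$$
\varphi(z_j)-\varphi(z_{j+1})
\ge\langle e_{j+1}\mid z_j-z_{j+1}\rangle+\frac{\|e_j-e_{j+1}\|^2}{2M}
=\frac{\|e_j\|^2+\|e_{j+1}\|^2}{2M}.
$$

Cocoercivity gives $\langle e_j-e_{j+1}\mid e_j\rangle\ge\|e_j-e_{j+1}\|^2$, and hence $\|e_{j+1}\|\le\|e_j\|$. Therefore $\varphi(y_i)-\varphi(X_i)\ge\frac rM\|e_r\|^2$.

Let $g=\nabla f(X_i)$, so that $e_r-g=m(X_i-y_i)$. By the triangle and Cauchy–Schwarz inequalities,

$$
f(y_i)-f(X_i)\ge\frac rM\|e_r\|^2+\frac1{2m}\|e_r-g\|^2\ge\frac{\|g\|^2}{M/r+2m}.
$$

The final gradient step gives $f(X_i)-f(y_{i+1})\ge\|g\|^2/(2L)$. Adding the two bounds yields

$$
f(y_i)-f(y_{i+1})\ge\frac{\beta_r}2\|\nabla f(X_i)\|^2.
$$

Summing over $i$ proves the claim. ∎

Since $\beta_r\to\beta$, we obtain $\mathcal R_k^\star(\mathcal F)\le\epsilon_k^2$ for every $\mathcal F\subseteq\mathcal F^d$.

### 3.2 Reduction to a covering property

**Obstructing families.** Call a compact set $\mathcal K\subseteq\mathcal F^d$ *$k$-obstructing* if the following holds for every $\epsilon\in(0,\epsilon_k)$.

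> Let $\{V_a\}$ be a cover of $\mathcal K$ by relatively open sets, and let each $x_a\in\mathbb R^d$ be $\epsilon$-stationary for all functions in $V_a$. Then some $f\in\mathcal K$ belongs to $k+1$ of the sets $V_a$ whose points $x_a$ are pairwise at least $\beta(\epsilon_k-\epsilon)$ apart.

**Lemma 4.** *If $\mathcal K$ is $k$-obstructing, then for every $k$-candidate rule $X$ on $\mathcal K$ there is an $f\in\mathcal K$ with $\mathcal E(X,f)\ge\epsilon_k^2$.*

*Proof.* Suppose not. The function $\mathcal E(X,\cdot)$ is upper semicontinuous and $\mathcal K$ is compact. So there is an $\epsilon<\epsilon_k$ with $\mathcal E(X,f)<\epsilon^2$ on all of $\mathcal K$. Let $\delta=\beta(\epsilon_k-\epsilon)$.

For each $f\in\mathcal K$, choose an index $i(f)$ such that $x_f=X_{i(f)}(f)$ satisfies $\|\nabla f(x_f)\|<\epsilon$. Let $V_f$ consist of the functions $\tilde f$ in the domain of $X_{i(f)}$ that satisfy

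$$
\|\nabla\tilde f(x_f)\|<\epsilon,\qquad \|X_{i(f)}(\tilde f)-x_f\|<\delta/2.
$$

These sets are open and cover $\mathcal K$. Hence some $\tilde f$ lies in $k+1$ of them whose points are pairwise at least $\delta$ apart. Two of these sets use the same index $i$. Both of their points are at distance less than $\delta/2$ from $X_i(\tilde f)$, which is a contradiction. ∎

**Walls.** Say that $g\colon\mathbb R\to\mathbb R$ has *admissible slopes* if all its difference quotients lie in $[-m,L]$. A primitive of such a function belongs to $\mathcal F_{-m,L}$. Define

$$
v(s)=\max\{Ls,-ms\}-\epsilon_k,
\qquad\text{so that}\qquad
\int_{\mathbb R}v^-=\frac{\beta\epsilon_k^2}{2}=\frac\Delta k. \tag{4}
$$

We call $t$ a *wall* of $g$ if $g(t)=-\epsilon_k$. If $g$ has admissible slopes and a wall at $t$, then $g(s)\le v(s-t)$ for all $s$. For $\epsilon<\epsilon_k$, it follows that

$$
|g(s)|\le\epsilon
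\quad\Longrightarrow\quad
s\le t-\frac{\epsilon_k-\epsilon}{m}\quad\text{or}\quad s\ge t+\frac{\epsilon_k-\epsilon}{L}. \tag{5}
$$

In particular, two such points on opposite sides of a wall are at least $\beta(\epsilon_k-\epsilon)$ apart.

### 3.3 A periodic family

By (4), one wall costs $\Delta/k$ of the initial gap, so we can afford $k$ walls. We would like to place one at each candidate. The candidates move when the walls move, so the locations have to be found by a topological argument.

**Construction.** Let $\Lambda=3k\beta\epsilon_k$. For $t\in\mathbb R^k$, define

$$
w_t(s)=\min\Bigl\{\epsilon_k,\ \min_{j\in[1:k],\,z\in\mathbb Z}v(s-t_j-z\Lambda)\Bigr\}.
$$

This function has admissible slopes and takes values in $[-\epsilon_k,\epsilon_k]$. It is $\Lambda$-periodic in $s$ and in each $t_j$. By (4),

$$
\int_0^\Lambda w_t^-\le\Delta.
$$

The set $\{v<\epsilon_k\}$ has length $2\beta\epsilon_k$. So $w_t=\epsilon_k$ on a subset of $[0,\Lambda]$ of measure at least $k\beta\epsilon_k$, and

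$$
\int_0^\Lambda w_t^+\ge k\beta\epsilon_k^2=2\Delta.
$$

Writing $x^{(1)}$ for the first coordinate of $x\in\mathbb R^d$, set

$$
\kappa_t=\frac{\int_0^\Lambda w_t^-}{\int_0^\Lambda w_t^+}\in\Bigl(0,\frac12\Bigr],
\qquad g_t=\kappa_tw_t^+-w_t^-,
\qquad f_t(x)=\int_0^{x^{(1)}}g_t(s)\,ds.
$$

The function $g_t$ is a nondecreasing $1$-Lipschitz function of $w_t$, so it has admissible slopes. It has walls at $t_1,\dots,t_k$ and mean zero. Thus $f_t$ is periodic in $x^{(1)}$, attains its minimum at some $x^{(1)}\in[0,\Lambda]$, and satisfies

$$
f_t(0)-\min f_t\le\int_0^\Lambda w_t^-\le\Delta.
$$

Hence $f_t\in\mathcal F^d$. The map $t\mapsto f_t$ is continuous and periodic in every coordinate, so

$$
\mathcal K^{\rm per}_k=\{f_t\mid t\in\mathbb R^k\}
$$

is compact. Its members are $\epsilon_k$-Lipschitz.

**Lemma 5.** *The family $\mathcal K_k^{\rm per}$ is $k$-obstructing in every dimension $d\ge1$.*

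*Proof.* Let $\epsilon$, $V_a$, and $x_a$ be as in the definition. Pass to a finite subcover. Choose continuous functions $\omega_a\ge0$ on $\mathcal K_k^{\rm per}$ with $\sum_a\omega_a=1$ and $\omega_a=0$ outside $V_a$. Define

$$
\ell_a(t)=\bigl(\operatorname{sign}(t_j-x_a^{(1)})\bigr)_{j\in[1:k]},
\qquad
\Xi(t)=\sum_a\omega_a(f_t)\,\ell_a(t).
$$

Call $a$ *active* at $t$ if $\omega_a(f_t)>0$. If $a$ is active, then $x_a^{(1)}$ is not a wall, by (5). So its label $\ell_a(t)$ lies in $\{\pm1\}^k$ and is constant near $t$. If $a$ is not active, its term is continuous at $t$ because the label is bounded. Therefore $\Xi$ is continuous.

Choose $R>\max_a|x_a^{(1)}|$. Then $\Xi_j(t)=\pm1$ when $t_j=\pm R$. Applying Lemma 1 to $\Xi-\xi$ on $[-R,R]^k$ shows that $\Xi$ takes every value $\xi\in(-1,1)^k$.

The convex hulls of at most $k$ points of $\{\pm1\}^k$ are finitely many sets of measure zero. Choose $\xi\in(-1,1)^k$ outside all of them, and choose $t$ with $\Xi(t)=\xi$. Then at least $k+1$ active indices at $t$ have distinct labels. Any two of the corresponding points are $\epsilon$-stationary for $f_t$ and lie on opposite sides of some wall. By (5), they are at least $\beta(\epsilon_k-\epsilon)$ apart. ∎

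Lemmas 3, 4, and 5 together give our first main result.

**Theorem 1.** *For all $k,d\ge1$ and $m,L,\Delta>0$,*

$$
\mathcal R_k^\star(\mathcal F^d)=\frac{2mL}{m+L}\cdot\frac\Delta k .
$$

*Every $k$-candidate rule has $\mathcal E(X,f)\ge\epsilon_k^2$ for some $f\in\mathcal K_k^{\rm per}$. The FSFOMs (3) approach the value as $r\to\infty$. For $L$-smooth functions, the value is $L\Delta/k$.*

Lemma 3 bounds the average of the squared gradient norms. So the value is the same if $\mathcal E$ is defined with an average over the candidates instead of a minimum.

## 4 Nearly quadratic functions

Now suppose that the method is told, in addition, that the objective belongs to

$$
\mathcal Q^d=\bigl\{f\in\mathcal F^d\ \big|\ \|\nabla f(x)-Lx\|\le L\sqrt{2\beta\Delta}\ \text{ for all }x\bigr\}.
$$

For $m=L$, the bound is $2\sqrt{L\Delta}$. These functions are coercive, and all their stationary points lie in the ball of radius $R=\sqrt{2\beta\Delta}$ around the origin.

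In dimension one, this promise changes the answer drastically. Since $f'(-R)\le0\le f'(R)$, we can use bisection. The $i$-th midpoint is locally constant on the open set where $f'$ is nonzero at all earlier midpoints. So the first $k$ midpoints form a $k$-candidate rule, and

$$
\mathcal R_k^\star(\mathcal Q^1)\le 4^{1-k}\max\{m,L\}^2R^2.
$$

We show that in high dimension the promise does not improve the value at all. We give each wall its own direction, and we deform a parabola along that direction into a symmetric double well. A symmetric double well does not determine an orientation of its axis. This symmetry supplies the boundary condition that periodicity supplied in §3.3.

**The univariate profile.** Let $\underline t=-\epsilon_k/L$ and $\overline t=\epsilon_k/m$. For $t\in[\underline t,\overline t]$, set $c=Lt+\epsilon_k\in[0,L\beta\epsilon_k]$, and let $\Pi_c$ be the projection onto $[-c,c]$. Define

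$$
p_t(s)=Ls-\Pi_c\bigl(c+(L+m)(s-t)\bigr),
\qquad h_t(s)=\int_0^sp_t .
$$

With $\lambda=2c/(L+m)\le2\epsilon_k/m$, the function $p_t$ has slope $-m$ on $[t-\lambda,t]$ and slope $L$ elsewhere. It has the following properties.

1. It has admissible slopes and a wall at $t$, and $|p_t(s)-Ls|\le L\beta\epsilon_k$ for all $s$.
2. At $t=\underline t$, we have $c=0$ and $p_t(s)=Ls$.
3. At $t=\overline t$, we have $c=(L+m)\overline t$ and $p_t(s)=Ls-\Pi_c((L+m)s)$. Hence $h_t$ is even.
4. We have $h_t\ge-\Delta/k$.

Only property 4 needs an argument. The number $t-\lambda$ is affine in $t$ and equals $-\epsilon_k/L$ and $-\epsilon_k/m$ at the two endpoints, so it is negative. Hence $p_t=v(\cdot-t)$ on $[0,\infty)$, and (4) gives $h_t\ge-\Delta/k$ there.

On $(-\infty,t]$, the graph of $p_t$ is a tent with slopes $L$ and $-m$ and with peak value $m\lambda-\epsilon_k\le\epsilon_k$. If $t<0$, then $p_t\le p_t(0)=-c\le0$ on $[t,0]$. Therefore

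$$
\int_{-\infty}^0p_t^+\le\frac{\beta\epsilon_k^2}2=\frac\Delta k,
$$

which gives $h_t\ge-\Delta/k$ on $(-\infty,0]$.

**The family.** Let $n=k2^{k-1}$ and $d_k=k(n+1)$, and assume $d\ge d_k$. Choose $k$ mutually orthogonal subspaces of $\mathbb R^d$ of dimension $n+1$, and let $u_j$ range over the unit sphere of the $j$-th subspace. For $t\in Q=[\underline t,\overline t]^k$ and $u\in(S^n)^k$, define

$$
f_{t,u}(x)=\sum_{j=1}^kh_{t_j}\bigl(\langle u_j\mid x\rangle\bigr)
+\frac L2\Bigl(\|x\|^2-\sum_{j=1}^k\langle u_j\mid x\rangle^2\Bigr).
$$

In an orthonormal basis containing $u_1,\dots,u_k$, this function is separable, and each partial derivative has admissible slopes. By properties 1 and 4,

$$
f_{t,u}(0)=0,\qquad f_{t,u}\ge-\Delta,\qquad
\|\nabla f_{t,u}(x)-Lx\|\le L\beta\epsilon_k\sqrt k=L\sqrt{2\beta\Delta}.
$$

The function is coercive, so it attains its minimum and belongs to $\mathcal Q^d$. The family $\mathcal K_k^{\rm quad}=\{f_{t,u}\}$ is a continuous image of $Q\times(S^n)^k$ and is therefore compact.

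**Lemma 6.** *For $d\ge d_k$, the family $\mathcal K_k^{\rm quad}$ is $k$-obstructing.*

*Proof.* Take a finite cover $\{V_a\}$, points $x_a$, and a partition of unity $\{\omega_a\}$ as in Lemma 5. The weights are functions of $f\in\mathcal K_k^{\rm quad}$, so parameters that give the same function have the same weights. Let $\chi(s)=3$ for $s>0$ and $\chi(s)=-1$ for $s\le0$. Define

$$
\ell_a(t,u)=\bigl(\chi(t_j-\langle u_j\mid x_a\rangle)\bigr)_{j\in[1:k]},
\qquad
\Xi(t,u)=\sum_a\omega_a(f_{t,u})\,\ell_a(t,u).
$$

For every active index $a$ and every $j$,

$$
\bigl|p_{t_j}(\langle u_j\mid x_a\rangle)\bigr|
=\bigl|\langle u_j\mid\nabla f_{t,u}(x_a)\rangle\bigr|\le\epsilon. \tag{6}
$$

By (5), the label of an active index is locally constant. As before, $\Xi$ is continuous. We now check the boundary conditions of Lemma 2.

Suppose $t_j=\underline t$. Property 2 and (6) give $\langle u_j\mid x_a\rangle\ge-\epsilon/L>\underline t$ for every active $a$. So $\Xi_j=-1$ on this face, and hence $\overline\Xi_j=-1$.

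Suppose $t_j=\overline t$. Let $u'$ be obtained from $u$ by negating $u_j$. Property 3 gives $f_{t,u'}=f_{t,u}$, so the weights at $u$ and $u'$ coincide. For every real $s$, at least one of $\overline t-s$ and $\overline t+s$ is positive. Thus $\chi(\overline t-s)+\chi(\overline t+s)\ge2$, and

$$
\Xi_j(t,u)+\Xi_j(t,u')\ge2.
$$

Pairing the sign vectors $\sigma$ that differ only in coordinate $j$ gives $\overline\Xi_j\ge1$ on this face.

Lemma 2, applied to $\Xi-\xi$, shows that $\Xi$ takes every value $\xi\in(-1,1)^k$. Choose $\xi$ outside all convex hulls of at most $k$ points of $\{-1,3\}^k$. At a preimage of $\xi$, at least $k+1$ active indices have distinct labels. For any two of them, the coordinates along some $u_j$ lie on opposite sides of the wall $t_j$. By (5) and (6), the two points are at least $\beta(\epsilon_k-\epsilon)$ apart. ∎

Combining Lemmas 3, 4, and 6 gives our second main result.

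**Theorem 2.** *If $k\ge1$ and $d\ge k(k2^{k-1}+1)$, then*

$$
\mathcal R_k^\star(\mathcal Q^d)=\mathcal R_k^\star(\mathcal F^d)=\frac{2mL}{m+L}\cdot\frac\Delta k .
$$

## 5 Applications

We now apply the two obstructing families to adaptive, branching, and stochastic algorithms, and then to nonsmooth functions.

### 5.1 Adaptive methods and the last iterate

Let $m=L$. Call an iterative method *continuous* if each iterate is a continuous function of $f$. Examples include FSFOMs, clipped gradient descent, full-gradient AdaGrad and Adam with a positive damping constant, proximal steps of size less than $1/L$, and learned optimizers built from continuous operations. Theorem 1 with $k=1$ and with $k=N+1$ gives the following.

**Corollary 1.** *For every continuous method on $L$-smooth functions, every $N\ge0$, and every $d\ge1$,*

$$
\sup_{f\in\mathcal F^d}\|\nabla f(x_N)\|^2\ge L\Delta,
\qquad
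\sup_{f\in\mathcal F^d}\ \min_{i\in[0:N]}\|\nabla f(x_i)\|^2\ge\frac{L\Delta}{N+1}.
$$

The starting point already satisfies $\|\nabla f(x_0)\|^2\le2L\Delta$. So no amount of continuous computation improves the guarantee at a prescribed iterate by more than a factor of two.

Gradient descent with stepsize $2/(\sqrt3L)$ has the best-iterate guarantee $6\sqrt3L\Delta/(8N+3\sqrt3)$ [1]. By Corollary 1, no continuous method improves its leading constant by more than a factor of $3\sqrt3/4<1.3$. This holds even in dimension one and with complete knowledge of $f$.

A continuous method that uses $b$ random bits and returns one point defines a $2^b$-candidate rule. If $2^b<L\Delta/\epsilon^2$, there is a function on which it fails to return an $\epsilon$-stationary point for every seed. So the standard practice of returning a randomly chosen iterate [15], applied to $O(L\Delta/\epsilon^2)$ steps of gradient descent, uses the least possible number of random bits up to an additive constant.

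### 5.2 Branching and instability

In this subsection and the next, fix $\epsilon\in(0,\epsilon_1)$ and let

$$
K=\Bigl\lceil\frac{2\Delta}{\beta\epsilon^2}\Bigr\rceil .
$$

For $m=L$, this is $\lceil L\Delta/\epsilon^2\rceil$. We have $K\ge2$ and $\epsilon_K\le\epsilon<\epsilon_{K-1}$. The first inequality is strict exactly when $2\Delta/(\beta\epsilon^2)$ is not an integer.

Let $\mathcal F$ be either $\mathcal F^d$ with $d\ge1$, or $\mathcal Q^d$ with $d\ge d_{K-1}$. In both cases, $\mathcal F$ contains a $(K-1)$-obstructing family $\mathcal K$.

Following Smale [21], a *computation tree* is a finite binary tree of tests on the input, with an output map at each leaf. We place no restriction on the tests. We require only that each output map be continuous on an open set containing the inputs that reach its leaf.

**Theorem 3.** *With $\epsilon$, $K$, and $\mathcal F$ as above, the following hold.*

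*(i) A computation tree that returns an $\epsilon$-stationary point for every $f\in\mathcal F$ has at least $K$ leaves.*

*(ii) Let $A\colon\mathcal F\to\mathbb R^d$ be any map such that $A(f)$ is always $\epsilon$-stationary, and let $0<\delta<\beta(\epsilon_{K-1}-\epsilon)$. Then there is an $f\in\mathcal F$ such that every neighborhood of $f$ contains $K$ functions whose outputs are pairwise at least $\delta$ apart.*

*(iii) If $2\Delta/(\beta\epsilon^2)$ is not an integer, there is a tree as in (i) with exactly $K$ leaves. On a small enough neighborhood of any $f$, its outputs lie in $K$ balls of any prescribed positive radius.*

*Proof.* (i) The output maps of a tree with fewer than $K$ leaves form a $(K-1)$-candidate rule, after repeating a map if necessary. This rule has $\mathcal E\le\epsilon^2<\epsilon_{K-1}^2$ on $\mathcal K$, which contradicts Lemma 4.

(ii) Choose $\epsilon'\in(\epsilon,\epsilon_{K-1})$ with $\beta(\epsilon_{K-1}-\epsilon')\ge\delta$, and fix a metric on $\mathcal K$. For $\eta>0$, use the points $x_f=A(f)$ and the open cover

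$$
V_f=\{\tilde f\in\mathcal K\mid\operatorname{dist}(\tilde f,f)<\eta,\ \|\nabla\tilde f(x_f)\|<\epsilon'\},\qquad f\in\mathcal K.
$$

The covering property gives a function $f^\eta$ within distance $\eta$ of $K$ functions whose outputs are pairwise at least $\delta$ apart. Any limit point of $f^\eta$ as $\eta\to0$ has the stated property.

(iii) Since $\epsilon_K<\epsilon$, we can choose $r$ so that (3) with $K$ candidates has a guarantee below $\epsilon^2$. Test $X_1,\dots,X_{K-1}$ in turn and return the first one that is $\epsilon$-stationary. If there is none, return $X_K$. The last assertion follows from the continuity of the $X_i$. ∎

So when the ratio is not an integer, the topological complexity of the problem, meaning the least number of branching nodes, is exactly $K-1$. An FSFOM with a periodic stopping test attains it.

### 5.3 Reproducibility with a noisy oracle

Suppose that a query at $x$ returns $(f(x),\nabla f(x))$ plus independent Gaussian noise with covariance $\varsigma^2I_{d+1}$, where $\varsigma>0$. A *stochastic algorithm* is any measurable, adaptive, randomized procedure that stops almost surely on every $f\in\mathcal F$. There is no limit on its number of queries and no continuity requirement.

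Let $Y$ and $Y'$ be the outputs of two independent runs on $f$. For a tolerance $\tau>0$, define

$$
P(A,f)=\Pr\bigl[Y\text{ and }Y'\text{ are }\epsilon\text{-stationary and }\|Y-Y'\|\le\tau\bigr].
$$

**Theorem 4.** *Let $\epsilon$, $K$, and $\mathcal F$ be as in §5.2, and let $0<\tau<\beta(\epsilon_{K-1}-\epsilon)/2$. Every stochastic algorithm $A$ has $P(A,f)\le1/K$ for some $f\in\mathcal F$. If $2\Delta/(\beta\epsilon^2)$ is not an integer, then*

$$
\sup_A\inf_{f\in\mathcal F}P(A,f)=\frac1K .
$$

*Proof.* We first show that $f\mapsto\Pr_f[Y\in S]$ is continuous for each Borel set $S$. Fix $f$ and $\eta>0$. There are $T$ and $R$ such that, with probability at least $1-\eta$, the run on $f$ makes at most $T$ queries, all of norm at most $R$. If $\tilde f$ is close enough to $f$, the two reply distributions at each such point differ by at most $\eta/T$ in total variation. Using the same internal randomness and coupling the replies one at a time makes the runs identical with probability at least $1-2\eta$. This proves continuity.

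Now suppose that $P(A,f)>1/K$ for every $f\in\mathcal K$. Conditioning on $Y'$ gives an $\epsilon$-stationary point $x_f$ with

$$
\Pr\nolimits_f[\|Y-x_f\|\le\tau]>1/K.
$$

Choose $\epsilon'\in(\epsilon,\epsilon_{K-1})$ with $\beta(\epsilon_{K-1}-\epsilon')>2\tau$. The sets

$$
V_f=\bigl\{\tilde f\in\mathcal K\ \big|\ \Pr\nolimits_{\tilde f}[\|Y-x_f\|\le\tau]>1/K,\ \ \|\nabla\tilde f(x_f)\|<\epsilon'\bigr\}
$$

form an open cover. The covering property gives a single function for which $K$ disjoint balls each receive the output with probability greater than $1/K$. This is impossible.

For the matching algorithm, choose $r$ as in Theorem 3(iii). Run (3), replacing each gradient by an average of many replies, and return the candidate with the smallest estimated gradient norm. The gradients are uniformly Lipschitz. So if every estimate has error at most $\eta$, every iterate differs from its noiseless version by at most $C\eta$, where $C$ does not depend on $f$.

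Hence, for any $\gamma>0$, a large enough batch ensures that the following holds with probability at least $1-\gamma$, uniformly in $f$. The output is $\epsilon$-stationary, and it lies within $\tau/2$ of the noiseless candidate with the same index. Let $\pi_i$ be the probability that this happens with index $i$. Then

$$
P(A,f)\ge\sum_{i=1}^K\pi_i^2\ge\frac{(1-\gamma)^2}{K}.
$$

Letting $\gamma\to0$ completes the proof. ∎

**Remark.** The tolerance can be enlarged at the cost of a constant factor. Let $m=L$ and $4\epsilon^2\le L\Delta$, and use a $k$-obstructing family with $k=\lfloor L\Delta/(4\epsilon^2)\rfloor$. Then $\epsilon_k\ge2\epsilon$. For every $\tau<\epsilon/L$, the same proof gives a function with $P(A,f)\le1/(k+1)<4\epsilon^2/(L\Delta)$.

### 5.4 Nonsmooth weakly convex functions

Finally, consider the setup of [9, §6.3] and [10]. Let $f$ be $G$-Lipschitz and $\rho$-weakly convex, meaning that $f+\frac\rho2\|\cdot\|^2$ is convex. For $\hat\rho>\rho>0$, its Moreau envelope is

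$$
F(x)=\min_y\Bigl\{f(y)+\frac{\hat\rho}2\|y-x\|^2\Bigr\}.
$$

Let $\mathcal W^d$ be the class of such functions on $\mathbb R^d$ that attain their minimum and satisfy $F(0)-f_\star\le\Delta$.

**Corollary 2.** *For all $k,d\ge1$ and $\hat\rho>\rho$, with the infimum taken over $k$-candidate rules on $\mathcal W^d$,*

$$
\inf_X\sup_{f\in\mathcal W^d}\ \min_i\|\nabla F(X_i(f))\|^2=\min\Bigl\{G^2,\ \frac{2\rho\Delta}{k}\Bigr\}.
$$

*Proof.* Set $L=\hat\rho$ and $m=\rho\hat\rho/(\hat\rho-\rho)$. Then $\beta=1/\rho$ and $L+m=\hat\rho^2/(\hat\rho-\rho)$. In terms of the convex conjugate,

$$
\frac{\hat\rho}2\|x\|^2-F(x)=\Bigl(f+\frac{\hat\rho}2\|\cdot\|^2\Bigr)^*(\hat\rho x).
$$

By the duality between strong convexity and smoothness, $F\in\mathcal F_{-m,L}$. Conversely, every $G$-Lipschitz $F\in\mathcal F_{-m,L}$ is the envelope of the $\rho$-weakly convex function

$$
f(y)=\max_x\Bigl\{F(x)-\frac{\hat\rho}2\|x-y\|^2\Bigr\}.
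$$

Both transforms preserve $G$-Lipschitz continuity. In each, the optimization can be restricted to $\|x-y\|\le2G/\hat\rho$, so both are continuous in our topology. The functions $f$ and $F$ have the same minimizers and the same minimum value.

For the upper bound, apply (3) to $F$, and note that $\|\nabla F\|\le G$ everywhere. For the lower bound, replace $\Delta$ by $\min\{\Delta,kG^2/(2\rho)\}$, so that $\epsilon_k\le G$. The inverse transform then maps $\mathcal K_k^{\rm per}$ continuously into $\mathcal W^d$. Any rule on $\mathcal W^d$ therefore induces a rule on $\mathcal K_k^{\rm per}$, and Lemmas 4 and 5 apply. ∎

The number of candidates needed here is of order $\epsilon^{-2}$. This is much smaller than the deterministic oracle complexity, which is of order $\epsilon^{-4}$ in the parameter regime of [17].

## 6 Conclusion

For $L$-smooth functions, the best guarantee available from $k$ continuously chosen candidates is exactly $L\Delta/k$, and fixed-step methods approach it. This holds in every dimension, and in sufficiently high dimension it holds even for nearly quadratic functions. The use of a minimum over iterates in nonconvex performance estimation is therefore forced by topology. The same obstruction governs how much an algorithm must branch and how reproducible it can be under noise.

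Three questions remain open here. We have not decided whether the infimum in Theorem 1 is attained, which leaves the optimal number of leaves undetermined by one when $L\Delta/\epsilon^2$ is an integer. We do not know whether the dimension in Theorem 2 can be made polynomial in $k$. Finally, the exact tradeoff between the number of gradient evaluations and the number of candidates is unknown. For FSFOMs, it can be explored with the methodology of [9] by restricting the minimum in the performance measure to a subset of the iterates.

## 7 Appendix

### 7.1 Proof of Lemma 2

All cohomology has coefficients in $\mathbb F_2$. We use the following standard facts [18].

- A real vector bundle $E\to B$ of rank $q$ has a Thom class $U_E\in H^q(E,E\setminus0)$. Its pullback along the zero section is the top Stiefel–Whitney class $w_{\rm top}(E)$.
- The Thom class of $\mathbb R^k\oplus E$ is $\iota\times U_E$, where $\iota$ generates $H^k(\mathbb R^k,\mathbb R^k\setminus0)$.
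- Top Stiefel–Whitney classes multiply under direct sums. First Stiefel–Whitney classes add under tensor products of line bundles.
- For $B=(\mathbb{RP}^n)^k$, we have $H^*(B)=\mathbb F_2[\alpha_1,\dots,\alpha_k]/(\alpha_1^{n+1},\dots,\alpha_k^{n+1})$. Here $\alpha_j=w_1(\gamma_j)$, and $\gamma_j$ is the tautological line bundle of the $j$-th factor.

**A section of a vector bundle.** After an affine change of variables, assume $Q=[-1,1]^k$. For $I\subseteq[1:k]$, write $\sigma_I=\prod_{j\in I}\sigma_j$ and define

$$
\widehat\Xi_I(t,u)=2^{-k}\sum_{\sigma\in\{\pm1\}^k}\sigma_I\,\Xi(t,\sigma u).
$$

Then $\widehat\Xi_\emptyset=\overline\Xi$ and $\Xi=\sum_I\widehat\Xi_I$. It therefore suffices to find a common zero of all the maps $\widehat\Xi_I$.

These maps satisfy $\widehat\Xi_I(t,\sigma u)=\sigma_I\widehat\Xi_I(t,u)$. So for each $t$, the map $\widehat\Xi_I(t,\cdot)$ is a section over $B$ of $k$ copies of the line bundle $\gamma_I=\bigotimes_{j\in I}\gamma_j$. Let

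$$
E=\bigoplus_{I\ne\emptyset}\gamma_I^{\oplus k},\qquad V=\mathbb R^k\oplus E .
$$

Together, the maps define a continuous map

$$
s=\bigl(\overline\Xi,(\widehat\Xi_I)_{I\ne\emptyset}\bigr)\colon Q\times B\to V
$$

that covers the projection to $B$. We must show that $s$ meets the zero section.

**A homotopy.** Let $s_0(t,b)=(t,0_b)$, where $0_b$ is the zero vector of $E$ over $b$. On the face $t_j=\pm1$, the $j$-th coordinates of $s$ and $s_0$ in the summand $\mathbb R^k$ have the same strict sign. So the linear homotopy between $s$ and $s_0$ avoids the zero section on $\partial Q\times B$. Hence the two maps are homotopic as maps of pairs

$$
(Q\times B,\ \partial Q\times B)\to(V,\ V\setminus0).
$$

Writing $\iota_Q$ for the generator of $H^k(Q,\partial Q)$, we obtain

$$
s^*U_V=s_0^*U_V=\iota_Q\times w_{\rm top}(E). \tag{7}
$$

**The obstruction.** By the facts listed above,

$$
w_{\rm top}(E)=\prod_{I\ne\emptyset}\Bigl(\sum_{j\in I}\alpha_j\Bigr)^k .
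$$

As a polynomial over $\mathbb F_2$, this is nonzero, because it is a product of nonzero polynomials. Each $j$ belongs to $2^{k-1}$ sets $I$, so the degree in $\alpha_j$ is $k2^{k-1}=n$. No monomial is therefore killed by the relations $\alpha_j^{n+1}=0$, and $w_{\rm top}(E)\ne0$ in $H^*(B)$. By the Künneth theorem, the class (7) is nonzero.

If $s$ had no zero, it would factor through the pair $(V\setminus0,V\setminus0)$, which would give $s^*U_V=0$. So $s$ has a zero, and $\Xi$ vanishes at any lift of that zero to $Q\times(S^n)^k$. ∎
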